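# STATE TRACKING BY ORDERED SCALAR SCANS: PASSES, PRECISION, AND SOLVABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A floating-point attention sum evaluated in input order updates one scalar by order-preserving maps. After a sign correction, so does each channel of a real diagonal state-space model. We determine how many order-preserving $P$-bit scans are needed to multiply $n$ elements of a fixed finite group with bounded error, when later scans may inspect the local and final states of earlier ones. For $P$ above a constant, the answer is $\Theta(1+\log n/P)$ for nontrivial solvable groups and $\Theta(1+\log n/\sqrt P)$ for non-solvable groups. For floating-point scans with no overflow and polynomially many operations per symbol, non-solvable groups require $\Omega(\log n/(\log P+\sqrt{\log n}))$ scans.

Two classes of models therefore need $n^{\Omega(1)}$ bits of precision to track $A_5$: static-source attention with boundedly many ordered rows of bounded value dimension, and sequentially evaluated real diagonal state-space models of fixed width and depth. With $n^{o(1)}$ bits, their advantage over guessing is at most $\exp(-n^{1-o(1)})$. These bounds use no complexity assumption. They allow rounding after every operation and arbitrary position-wise maps. They count scalar channels and do not cover general wide layers or tree reductions.

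## 1 INTRODUCTION

Composing a sequence of permutations is the standard test of whether a sequence model can maintain a state. Parallelizable architectures are expected to fail when the permutations generate a non-solvable group. The usual evidence either holds precision constant, or assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$ and evaluates long sums exactly before rounding. Does the failure persist when precision grows and every operation is rounded?

Anonymous (2027) studies how recurrence trades against precision when attention sums are rounded in input order. Its lower bounds cut the input into two contiguous blocks. Such cuts say nothing about state tracking, because a constant-size message carries the state across. Interleaved cuts give strong bounds for exact sums, but Section 5 shows that those bounds are false for rounded sums.

We use a different property of an ordered sum: rounding can merge two accumulator values but cannot exchange them. This property alone separates solvable from non-solvable groups. A bounded number of order-preserving scans needs $\Theta(\log n)$ bits for the former and $\Theta(\log^2 n)$ bits for the latter. The spacing of floating-point numbers then raises the second threshold to a power of $n$, provided each symbol triggers only polynomially many operations.

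### 1.1 Architectural correspondence

The common form of the computations we study is

$$S_t=\varphi_t(S_{t-1}),\qquad \varphi_t\text{ nondecreasing}.$$

The maximum, the denominator, and each output coordinate of a softmax row have this form. So does a gated recurrence with a nonnegative gate. A static-source reader keeps only the final state of each scan, whereas a layered recurrent network also writes intermediate states back to their positions. Our lower bounds allow both kinds of access.

### 1.2 Related work

**State tracking.** Word problems of non-solvable groups are $\mathsf{NC}^1$-complete (Barrington, 1989). Simulations in $\mathsf{TC}^0$ therefore give conditional limits for Transformers and state-space models (Liu et al., 2023; Merrill & Sabharwal, 2023; Merrill et al., 2024). Unconditional limits for diagonal recurrences are known at fixed precision (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). For models of fixed size, our bound is unconditional and extends to polynomial precision. The circuit results, unlike ours, cover general layers of polynomial width.

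**Rounding and communication.** Li et al. (2024) observe that rounded addition preserves order and deduce an $\mathsf{AC}^0$ bound at constant precision. They leave open whether a $\mathsf{TC}^0$ bound survives stepwise rounding at growing floating-point precision. Park et al. (2026) exploit non-associativity, and Chakrabarti et al. (2026) prove precision tradeoffs. Communication bounds for frozen inputs appear in Anonymous (2027) and in arXiv:2612.12433. Raymond et al. (1998) show that products in a non-abelian group have linear deterministic communication complexity under interleaving.

**Techniques.** Order-preserving programs are known as monotone branching programs (Barrington et al., 1998; Doron et al., 2021). The idea that commutators of near-translations have smaller displacement comes from the Zassenhaus lemma and Thurston's (1974) stability theorem. We need a quantitative version that tolerates errors in measure. Our solvable construction is the classical cascade of counters (Krohn & Rhodes, 1965). The randomized cascade for other groups resembles the nesting argument of Ornstein et al. (1982).

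## 2 MODEL AND RESOURCE ACCOUNTING

Fix a finite group $G$. The input is $(g_1,\dots,g_n)\in G^n$ and the target is $g_1\cdots g_n$. Let $G_\infty$ be the last term of the derived series. It is a normal subgroup that is *perfect*, meaning equal to its own commutator subgroup. It is nontrivial exactly when $G$ is non-solvable. Constants may depend on $G$, and logarithms are binary.

**Scans and readers.** A *$P$-bit scan* has a totally ordered set of at most $2^P$ states. It traverses the input in either direction and applies a nondecreasing map at each position.

A *reader* performs $Q$ scans in sequence. Each scan may depend arbitrarily on $n$, on an input-independent random seed, and on the final states of earlier scans. Its map at position $t$ may also depend arbitrarily on $t$, on $g_t$, and on the states of earlier scans just before and after that position. We call the last dependence *write-back*, and a reader without it *frozen*. The output is any function of the seed and the final states.

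**Floating-point scans.** We use binary formats with at most $P$ bits, of which at least a quarter are fraction bits. Exponents have magnitude at most $2^P$, underflow is gradual, and $\mathrm{RN}$ denotes round-to-nearest-even. Signed zeros are identified, and executions must not overflow.

A *floating-point scan with $r$ operations per symbol* is of one of two types. Either every transition is $z\mapsto\max(z,\beta)$, or every transition composes at most $r$ operations

$$z\mapsto\mathrm{RN}(\alpha z+\beta),\qquad \alpha\ge0. \tag{1}$$

The coefficients belong to the format and may depend on everything listed above.

**Proposition (Architectures).** *Assume sequential evaluation in such a format.*

1. *A softmax row over position-local records, with $d_v$ value coordinates, consists of $d_v+2$ frozen floating-point scans. Here $r$ is the number of consecutive records per symbol. The query may be any function of the seed and earlier responses.*
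2. *Consider a network of arbitrary position-wise maps, boundedly many fixed-length convolution channels, and boundedly many real diagonal recurrence channels with gates of either sign. It is a reader with $O(1)$ floating-point scans, $r=2$, and $O(P+\log n)$ bits.*
3. *A layer of $w$ exact cumulative sums of $b$-bit integers is one floating-point scan with $r=1$ and $O(w(b+\log n))$ bits.*

Appendix A gives the proof. Item 1 includes the ordered-fold model of Anonymous (2027) in these formats, with any query dimension, kernel count, and mutable memory.

## 3 A LOWER BOUND FROM ORDER

**Theorem 1 (State-tracking bound).** *There is a constant $C=C(G)$ with the following property. For $n,P\ge2$ and $Q\ge1$, let a reader use $Q$ scans of $P$ bits, with write-back allowed. Let $\pi$ be its success probability on a uniformly random word. Then*

$$\pi\le\frac1{|G|}+4\exp\!\big(-n\,2^{-CQP}\big), \tag{2}$$

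$$\pi\le\frac1{|G_\infty|}+4\exp\!\big(-n\,2^{-CQ\sqrt P}\big). \tag{3}$$

*If every scan is a floating-point scan with at most $r$ operations per symbol, then also*

$$\pi\le\frac1{|G_\infty|}+4\exp\!\Big(-n\,2^{-CQ\left(\log P+\sqrt{\log(nr)}\right)}\Big). \tag{4}$$

The proof first finds a position whose symbol has little effect on the later distribution of the state. Changing that symbol induces a near-isometry of the quantile line (Appendix B). Each level of commutators shrinks the displacement by a factor $\lambda$, while the error grows by a constant factor per level and by one overall factor $1/\lambda$ (Appendix C). In a perfect group, iterated commutators still represent every element. They eventually change the product without changing the state. Balancing $\lambda$ against the number of levels gives $\sqrt P$.

For floating-point scans, one level of commutators already cancels everything except accumulated rounding error. That error spans only $\mathrm{poly}(nr)$ distinguishable states at any precision (Appendix D). Appendix E combines the scans.

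**Corollary 2 (Polynomial precision).** *Let $G$ be non-solvable, and assume the arithmetic of Section 2. Consider either of the following:*

- *a static-source program with $O(1)$ ordered rows, $d_v=O(1)$, and polynomially many records per symbol;*
- *a real diagonal state-space network of fixed width and depth.*

*Success probability $2/3$ requires $P=n^{\Omega(1)}$. If $P=n^{o(1)}$, success on uniform words is at most $1/|G_\infty|+\exp(-n^{1-o(1)})$. Both conclusions persist after adding boundedly many exact cumulative-sum layers whose width and word length are $n^{o(1)}$.*

This follows from the proposition and (4). Weights and positional encodings may be chosen separately for each $n$.

## 4 MATCHING SCANS

The upper bound removes most non-identity symbols from a word in one scan.

**Theorem 3 (Randomized collection).** *For every integer $B\ge9$ there is a seeded frozen scan with $O(\log^2B)$ bits and a seed-dependent labeling $\Lambda$ of its states by $G$, with $\Lambda(S_0)=1$, that has the following property. On every word, the residuals*

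$$\rho_t=\Lambda(S_{t-1})\,g_t\,\Lambda(S_t)^{-1}$$

*satisfy $\rho_t=1$ whenever $g_t=1$, and $\Pr[\rho_t\ne1]\le3/B$ otherwise. If $G$ is solvable, $O(\log B)$ bits suffice.*

The residuals telescope:

$$g_1\cdots g_n=\rho_1\cdots\rho_n\,\Lambda(S_n). \tag{5}$$

A later scan can therefore continue on the residual word. Rounded addition can implement any scan if each symbol supplies enough summands.

**Lemma 4 (Four addends).** *With $p\ge\log W+4$ fraction bits, the states $0,\dots,W-1$ can be encoded as floats so that every nondecreasing self-map is realized by $O(W^2)$ rounded additions of $\pm3/4$ and $\pm5/4$. Consequently, a left-to-right frozen scan with $W$ states is realized by one ordered softmax row with $O(W^2)$ records per symbol and precision $O(\log(nW))$.*

Appendix F proves both statements.

## 5 PASS–PRECISION LAWS AND SEPARATIONS

**Theorem 5 (Tight laws).** *Let $G$ be nontrivial, and let $n$ and $P$ exceed a constant depending on $G$. With write-back, the least number of scans that computes the product of every word with probability at least $2/3$ is as follows.*

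| Group | Scans | Number of scans |
|---|---|---|
| solvable | order-preserving | $\Theta(1+\log n/P)$ |
| non-solvable | order-preserving | $\Theta(1+\log n/\sqrt P)$ |
| non-solvable | floating-point, $r=n$, $P\ge\log n$ | $\Theta\big(1+\log n/(\log P+\sqrt{\log n})\big)$ |

*Proof.* The lower bounds follow from (2)–(4).

Apply Theorem 3 repeatedly to the residual word, with independent seeds. After $Q$ scans, the expected number of non-identity symbols is at most $n(3/B)^Q\le nB^{-Q/2}$. When none remains, (5) recovers the product from the final states. Taking $\log B=\Theta(P)$ or $\Theta(\sqrt P)$ proves the first two rows.

For the third row, Lemma 4 implements scans with $n^{1/4}$ states, so $O(\sqrt{\log n})$ scans suffice. Alternatively, a scan can pack each block of $\Theta(P)$ symbols into an exact integer, resetting with $\alpha=0$ at the start of the block. The next scan decodes that integer at the end of the block and packs the block products in the same way. This uses $O(1+\log n/\log P)$ scans. Take the better construction. ∎

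**One row.** With $B=9n$, Theorem 3 needs no write-back. One seeded softmax row thus tracks any fixed group at precision $O(\log^2n)$, using $2^{O(\log^2n)}$ records per symbol. For non-solvable groups, (3) shows that this precision is optimal. By (4), reducing the number of records to $2^{o(\log^2n)}$ forces polynomial precision.

**Rounded versus exact sums.** For $S_3$, Appendix F gives one deterministic row with logarithmic precision and polynomially many records per symbol. With exact $O(\log n)$-bit accumulators and scalar values, a deterministic reader needs $\Omega(n/\log n)$ rows. Indeed, each such row costs $O(\log n)$ bits across an interleaved cut, and the product costs $\Omega(n)$ (Raymond et al., 1998). Bounds for exact sums therefore do not transfer to ordered rounding.

**Scope.** The matching constructions use unrestricted position-wise maps. For frozen readers at logarithmic precision, we prove only $\Omega(\sqrt{\log n})$ scans and do not know the true order. The model excludes rounded tree reductions, rounded complex rotations, and self-attention with a separate query at every position.

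## A ARCHITECTURES AS SCANS

*Proof of the proposition.* For item 1, the first scan finds the maximum score. Given that maximum, each exponential is position-local, and the denominator is a scan of type (1) with $\alpha=1$. Given the denominator, each rounded weighted value is position-local. Each output coordinate is then one more such scan.

For item 2, a channel evaluates $z_t=\mathrm{RN}(\mathrm{RN}(\alpha_tz_{t-1})+\beta_t)$ or its fused form. An exact counting scan supplies the sign $e_t=\prod_{i\le t,\ \alpha_i<0}(-1)$. Since $\mathrm{RN}$ is odd, $e_tz_t$ obeys the same recurrence with coefficients $|\alpha_t|$ and $e_t\beta_t$. A scan with $\alpha=0$ stores the current feature and exposes it at the next position. Repeating this implements fixed-length convolutions. One further such scan reports the output at position $n$.

For item 3, shift the summands to be nonnegative and place them in disjoint fields of $O(b+\log n)$ bits. ∎

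## B FROM A SCAN TO NEAR-ISOMETRIES

Let $\omega_1,\dots,\omega_m$ be independent and finitely supported. Each $\omega_t$ determines a uniform element $g_t\in G$ and a nondecreasing map $\varphi_t$. Regard the states as real numbers, with at most $2^P$ possible values at each time. Fix $S_0$, and put $S_t=\varphi_t(S_{t-1})$ and $h_t=g_1\cdots g_t$.

Write $d$ for total variation distance. Let $\mathrm{bias}_t$ be the distance from the law of $(S_t,h_t)$ to the law with $h_t$ replaced by an independent uniform element. Applying the same random step to both laws shows that $\mathrm{bias}_t$ is nonincreasing.

For a pair $(S,h)$, let $\xi:[0,1]\to\mathbb R$ be the quantile function of $S$. Its *continuous form* $\mu$ is the law on $[0,1]\times G$ obtained by drawing $x$ uniformly and then drawing $h$ conditionally on $S=\xi(x)$.

A *lift* of $a\in G$ is a map $\gamma=(T,a)$ sending $(x,h)$ to $(Tx,ha)$, where $T$ is an increasing piecewise-linear homeomorphism of $[0,1]$. Define

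$$\|\gamma\|=d(\gamma_*\mu,\mu).$$

This norm is subadditive under composition and invariant under inversion. Taking first marginals gives, for every measurable $E$,

$$|T^{-1}E|\le|E|+\|\gamma\|,\qquad \int_0^1|T'-1|\le2\|\gamma\|,\qquad |Tx-x|\le\|\gamma\|. \tag{6}$$

**Lemma B (Approximate lifts).** *There are $\delta=O((P/m)^{1/4})$, a time $t$, and maps $F_a$ for $a\in G$ with the following properties. Each $F_a$ is a possible value of $\varphi_t$ followed by a common sequence of later transitions. For the continuous form $\mu$ of $(S_{t-1},h_{t-1})$:*

1. *$\mu$ is within $\delta$ of the measure $\mu^a$ obtained by averaging its density over each fiber of $F_a\circ\xi$.*
2. *Each $a$ has a lift $\gamma_a=(T_a,a)$ of norm at most $5\delta$ such that $F_a(\xi(x))=F_1(\xi(T_ax))$ outside a set of measure $3\delta$.*

*Proof.* The entropies $H_t=H(h_t\mid S_t)$ lie in $[0,\log|G|]$. They are nondecreasing, because $H_{t+1}\ge H(h_{t+1}\mid S_t,\omega_{t+1})=H_t$. Put $\ell=\lfloor\sqrt m\rfloor$. Some interval $[u,v]$ of length $\ell$ has $H_v-H_u\le\log|G|/\ell$. The chain rule gives

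$$\sum_{t=u+1}^v I(\omega_t;S_v,h_v\mid\omega_{t+1},\dots,\omega_v)\le P+\log|G|.$$

Choose $t$ whose term is $O(P/\ell)$. Write $Y=(\omega_{t+1},\dots,\omega_v)$ and $(S,h)=(S_{t-1},h_{t-1})$. Then

$$I(\omega_t;S_v,hg_t\mid Y)=O(P/\ell),\qquad I(h;S\mid S_v,\omega_t,Y)\le H_v-H_{t-1}=O(1/\ell).$$

The pair $(S,h)$ is independent of $(\omega_t,Y)$, and both quantities are averages of divergences over $(\omega_t,Y)$. Fix a value of $Y$ for which their sum is at most its mean. For each $a$, fix a value of $\omega_t$ with $g_t=a$, losing at most a factor $|G|$. Let $F_a$ be the resulting map from $S$ to $S_v$.

Pinsker's inequality applied to the second quantity gives item 1. Applied to the first, it puts all the laws $\nu_a$ of $(F_a(S),ha)$ within $\delta$ of a common law. Hence $d(\nu_a,\nu_1)\le2\delta$.

The fibers of $F_a\circ\xi$ and of $F_1\circ\xi$ are intervals, ordered by their values. This is where monotonicity is used. For each value taken by both functions, let $T_a$ map the first fiber affinely to the second. Reserve arbitrarily short end pieces to interpolate across unmatched fibers, whose total length on each side is at most $2\delta$. The asserted identity then holds outside measure $3\delta$.

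On a matched fiber with value $z$, the measures $(\gamma_a)_*\mu^a$ and $\mu^1$ share mass arbitrarily close to $\sum_h\min(\nu_a(z,h),\nu_1(z,h))$. Their distance is therefore at most $3\delta$. Two applications of item 1 give $\|\gamma_a\|\le5\delta$. ∎

## C RIGIDITY FOR PERFECT GROUPS

Every element of a finite perfect group is a product of at most $|G|$ commutators, because the commutators generate the group.

**Lemma C (Commutator contraction).** *Let $G$ be perfect. Let $\mu$ have uniform first marginal and a density that is constant in $x$ on each cell of a finite interval partition. Let $\Delta\ge1$ and $0<\varepsilon\le1$. Suppose every element has a lift of norm at most $\varepsilon$ that moves points by at most $\Delta$ cells, outside a set of measure $\varepsilon$. Then $\mu$ is within*

$$2^{O(\sqrt{\log(2\Delta)})}\sqrt\varepsilon$$

*of the uniform measure on $[0,1]\times G$.*

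*Proof.* Put $N=|G|$ and $A=18N^2$, and fix $0<\lambda\le1$. Let $R_j(x)$ be the total length of the cells within $\Delta A^j$ cells of the one containing $x$.

We claim that, for every $j$, each element has a lift of norm at most $A^j\varepsilon$ whose map $T$ satisfies the following outside a set of measure $A^j\varepsilon/\lambda$:

$$Tx\text{ is within }\Delta A^j\text{ cells of }x,\qquad |Tx-x|\le(A\lambda)^jR_j(x). \tag{7}$$

The hypothesis gives the case $j=0$.

Take level-$j$ lifts $(T,a)$ and $(U,b)$. The map $V=UT(TU)^{-1}$ gives a lift of $a^{-1}b^{-1}ab$ with norm at most $4A^j\varepsilon$. Put $f=|T'-1|+|U'-1|$. By (6), $\int f\le4A^j\varepsilon$. Call $x$ *regular* if:

- (7) holds for $T$ at $x$ and at $Ux$, and for $U$ at $x$ and at $Tx$;
- the average of $f$ on every interval containing $x$ is at most $\lambda$.

By the Hardy–Littlewood maximal inequality, the second condition fails on measure at most $2\int f/\lambda$. Together with (6), this shows that the irregular points have measure at most $14A^j\varepsilon/\lambda$.

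For regular $x$, put $y=TUx$. Then

$$Vy-y=\big[(U-\mathrm{id})(Tx)-(U-\mathrm{id})(x)\big]-\big[(T-\mathrm{id})(Ux)-(T-\mathrm{id})(x)\big],$$

so

$$|Vy-y|\le\lambda\big(|Tx-x|+|Ux-x|\big)\le2\lambda(A\lambda)^jR_j(x).$$

Moreover, both $y$ and $Vy$ lie within $2\Delta A^j$ cells of $x$.

Compose at most $N$ such lifts to represent a given element. The norm is at most $4NA^j\varepsilon$. Each point $x$ used along the trajectory of a starting point $y_0$ is the image of $y_0$ under a lift of norm at most $4NA^j\varepsilon$. All these points are therefore regular, outside a set of $y_0$ of measure

$$N(14+4N)A^j\varepsilon/\lambda\le A^{j+1}\varepsilon/\lambda.$$

The trajectory then stays within $4N\Delta A^j$ cells of $y_0$, so each $R_j(x)$ is at most $R_{j+1}(y_0)$. Summing the displacements proves (7) at level $j+1$.

At level $k$, a nonexceptional point can change cell only if it lies within $(A\lambda)^kR_k(x)$ of an endpoint of its cell. The sum of $R_k$ over all cells is at most $2\Delta A^k+1$. These points thus have measure at most $6\Delta(A^2\lambda)^k$. For $(x,h)\sim\mu$ and every $c\in G$, it follows that

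$$d\big((\mathrm{cell}(x),hc),(\mathrm{cell}(x),h)\big)\le\frac{2A^k\varepsilon}{\lambda}+6\Delta(A^2\lambda)^k.$$

Take $k=\lceil\sqrt{\log(2\Delta)}\rceil$ and $\lambda=A^{-2}2^{-k}\sqrt\varepsilon$, and average over $c$. ∎

## D ROUNDING ERROR MEASURED IN CELLS

Given maps $F_a$, a *balanced chain* is a sequence $y_0,\dots,y_L$ with $L\le4|G|$ in which each step satisfies

$$F_a(y_{i-1})=F_1(y_i)\qquad\text{or}\qquad F_1(y_{i-1})=F_a(y_i),$$

and each $a$ is used equally often in the two directions.

The *slope* of a composition of operations (1) is the product of its gates $\alpha$. For this appendix, extend the exponent range upward so that the operations are defined on all of $\mathbb R$. This changes no execution.

**Lemma D (Few cells).** *Suppose one of the following holds.*

1. *Every $F_a$ has the form $\max(\cdot,\beta_a)$.*
2. *Every $F_a$ composes at most $M$ operations (1) with $p$ fraction bits, where $2^p\ge C_0M$ for a sufficiently large $C_0(G)$. The ratio of any two nonzero slopes is within $2^{-p}$ of one.*

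*Then $\mathbb R$ has an interval partition such that some $F_a$ is constant on each cell, and the ends of every balanced chain are $O(M^2)$ cells apart. In case 1 the ends lie in the same cell.*

*Proof.* In case 1, use $(-\infty,\max_a\beta_a]$ and the singletons above it. In case 2, a zero gate makes some $F_a$ constant, and one cell suffices. So assume all gates are positive. We may also assume that each $F_a$ has at least one operation, since $\mathrm{RN}$ fixes every state.

Let $\tau$ be the subnormal spacing and put $s(z)=\max(2^{-p}|z|,\tau)$. Rounding moves $z$ by at most $s(z)$. Consecutive floats $z<z'$ satisfy $z'-z\ge s(z)/2$.

For a fixed $a$, let $B_j$ be the exact affine composition of the first $j$ operations of $F_a$. Write the complete affine composition as $\sigma_a(y-o_a)$. Then $F_a$ consists of the successive roundings $B_j^{-1}\circ\mathrm{RN}\circ B_j$, followed by this affine map. The $j$th rounding has spacing function

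$$s_{a,j}(y)=s(B_jy)/\mathrm{slope}(B_j).$$

These functions are $2^{-p}$-Lipschitz and bounded away from zero. The same holds for $u(y)=\max_{a,j}s_{a,j}(y)$. The last rounding of each $F_a$ gives

$$u(y)\ge2^{-p}|y-o_a|. \tag{8}$$

Within distance $2^{p-1}u(y)$ of $y$, every rounding moves a point by at most $2u(y)$. Since $2^p\ge C_0M$, a point starting within $u(y)$ of $y$ stays in this range and moves by at most $2Mu(y)$ in total. In particular,

$$F_a(y)=\sigma_a(y+e-o_a),\qquad |e|\le2Mu(y). \tag{9}$$

*The partition.* Tile $\mathbb R$ by consecutive intervals of the form $[y,y+u(y))$. For each tile, choose $(a,j)$ attaining $u(y)$. After the $j$th rounding of $F_a$, all points of the tile lie within $(2M+1)u(y)$ of $y$. In that range $s_{a,j}\ge u(y)/2$, so the grid spacing is at least $u(y)/4$. Hence $F_a$ takes $O(M)$ values on the tile. Divide the tile into the corresponding fibers.

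*The chains.* Suppose $F_a(y)=F_1(y')$. By (8), (9), and the slope hypothesis,

$$|y'-y-(o_1-o_a)|\le5M\big(u(y)+u(y')\big). \tag{10}$$

Equation (8) also gives $|o_1-o_a|\le2^{p+1}\min(u(y),u(y'))$. The Lipschitz bound then yields

$$|u(y)-u(y')|\le2\min(u(y),u(y'))+5M2^{-p}\big(u(y)+u(y')\big).$$

For $C_0\ge25$, the two values of $u$ are therefore within a factor four of each other.

Sum (10) along a balanced chain. The translations $o_1-o_a$ cancel, leaving

$$|y_L-y_0|\le10ML4^Lu(y_0)=O(M)\,u(y_0).$$

For large $C_0$, every tile meeting this range has length at least $u(y_0)/4$. The range meets $O(M)$ tiles and hence $O(M^2)$ cells. ∎

## E PROOF OF THE LOWER BOUND

### E.1 One scan

Return to the setting of Appendix B. Call a floating-point scan *matched* if it is a maximum scan, or if for each $t$ the possible nonzero slopes of $\varphi_t$ have ratios within $2^{-p}$ of one.

**Lemma E.** *For every $G$,*
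$$\mathrm{bias}_m\le O(2^P)\,(P/m)^{1/4}.$$
*For perfect $G$,*
$$\mathrm{bias}_m\le2^{O(\sqrt P)}(P/m)^{1/8}.$$
*For perfect $G$ and a matched floating-point scan with at most $M$ operations in total,*
$$\mathrm{bias}_m\le2^{O(\sqrt{\log(2M)})}(P/m)^{1/8}.$$

*Proof.* Apply Lemma B. We may assume that $\delta$ is below a small constant. It suffices to bound $\mathrm{bias}_{t-1}$, which is the distance from $\mu$ to the uniform measure.

By (6), $T_a$ moves every point by at most $5\delta$. It therefore changes $\xi$ on measure at most $10\delta2^P$. Thus $d((S,ha),(S,h))=O(2^P\delta)$, and averaging over $a$ gives the first bound.

For the second bound, apply Lemma C to the fibers of $\xi$ with $\Delta=2^P$.

Consider the third bound. If $2^p<C_0M$, the format has at most $2^{4p}=M^{O(1)}$ states, up to a constant factor, and the same argument applies. Otherwise, pull the partition of Lemma D back by $\xi$ and discard empty cells.

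Each cell lies in a fiber of some $F_a\circ\xi$. Using the density of that $\mu^a$ on each cell gives a cellwise constant function within $O(\delta)$ of the density of $\mu$ in $L^1$. The cellwise average $\mu'$ of $\mu$ is therefore within $O(\delta)$ of $\mu$. The lifts $\gamma_a$ still have norm $O(\delta)$ relative to $\mu'$.

Represent each element of $G$ by at most $|G|$ commutators of the $\gamma_a$. By Lemma B and (6), the values of $\xi$ along the resulting trajectory form a balanced chain, outside measure $O(\delta)$. Lemma C now applies to $\mu'$ with $\Delta=O(M^2)$ and $\varepsilon=O(\delta)$. ∎

For a right-to-left scan, reverse the sequence and invert its group elements. The same bounds hold.

### E.2 Adaptive scans with write-back

*Proof of Theorem 1.* Fix the seed.

**Reduction to a perfect group.** For (3) and (4), write $g_t=x_t\tau_t$, where $\tau_t$ is a coset representative and $x_t\in G_\infty$. Condition on all the $\tau_t$. The target is the product of the independent uniform elements

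$$(\tau_1\cdots\tau_{t-1})\,x_t\,(\tau_1\cdots\tau_{t-1})^{-1}\in G_\infty,$$

multiplied by a known element. Each of these factors determines its symbol $g_t$. We may therefore replace $G$ by $G_\infty$.

**Slope counters.** For (4), insert a scan before each scan of type (1). The new scan sums the integers $\lfloor2^q\ln\alpha\rfloor$ over the nonzero gates, where $q=p+\lceil\log(nr)\rceil+2$. It is exact in a format with $O(P+\log(nr))$ bits. Its own slopes are one, so it is matched. If two contents of an interval give the same counter increment and have nonzero slopes, the ratio of those slopes is within $2^{-p}$ of one.

Let $Q'\le2Q$ be the resulting number of scans. Choose an integer $m$ for which the relevant bound of Lemma E is at most $1/(2|G|)$. In the three cases we can take, respectively,

$$\log m=O(P),\qquad O(\sqrt P),\qquad O\big(\log P+\sqrt{\log(nr)}\big). \tag{11}$$

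**The invariant.** Put $N=\lfloor n/(4m)^{Q'}\rfloor$ and $N_j=N(4m)^{Q'-j}$. If $N=0$, the claimed bound is trivial. We reveal information so that, unless the process fails, the following holds after $j$ scans:

> The positions are divided into $N_j$ consecutive blocks. Conditional on the revealed information, the block contents are independent, each block product is uniform, and the first $j$ scans have fixed states at all block boundaries, including both ends of the input.

Any division into $N_0$ nonempty blocks establishes the case $j=0$.

Assume the invariant at $j$. By induction over the earlier scans, their trajectories within a block are functions of that block's content. Scan $j+1$ therefore crosses each block by a nondecreasing map determined by its content. In the floating-point case this scan is matched: it is a maximum scan, a slope counter, or a scan whose slope counter has fixed increments.

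Group the blocks into $4N_{j+1}$ superblocks of $m$ blocks each. Reveal the states of scan $j+1$ at their boundaries. This conditions each superblock separately, so their contents remain independent.

Consider a superblock with entry state $s$ and exit state $s'$. Let $\theta(g)$ be the conditional law of its product, and put $\theta_*=\min_g\theta(g)$. If its actual product is $g$, mark it *live* with probability $\theta_*/\theta(g)$, using a fresh coin. Conditional on $s$, $s'$, and a live mark, its product is exactly uniform. Conditional on all superblocks traversed earlier and their marks, Lemma E gives

$$\Pr[\text{live}]=\mathbb E_{s'}\big[|G|\theta_*\big]\ge1-|G|\,\mathbb E_{s'}\,d(\theta,\mathrm{uniform})\ge\tfrac12.$$

By the Azuma–Hoeffding inequality, at least $N_{j+1}$ superblocks are live, except with probability $e^{-N_{j+1}/2}$.

Reveal all marks and the contents of the superblocks that are not live. Merge adjacent superblocks into exactly $N_{j+1}$ blocks, each containing a live one. A product of independent group elements is uniform if one factor is uniform. This restores the invariant.

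**Conclusion.** After $Q'$ successful steps, the reader's output is fixed and the target is uniform. The total failure probability is at most

$$\sum_{j=1}^{Q'}e^{-N_j/2}\le2e^{-N/2}\le4\exp\!\big(-n/(8m)^{Q'}\big).$$

Substituting (11) proves (2)–(4). ∎

## F THE CONSTRUCTIONS

### F.1 Randomized collection

*Proof of Theorem 3.* Assume $G$ is nontrivial. Given $c_1,\dots,c_k\in G$, label a counter vector $z\in\mathbb N^k$ by

$$\Lambda(z)=c_k^{z_k}\cdots c_1^{z_1}.$$

Choose functions $j_i:G\to\{0,\dots,|G|-1\}$ with $j_i(1)=0$. On reading $g$, put $a_0=g$ and compute, for $i=1,\dots,k$,

$$z_i'=z_i+j_i(a_{i-1}),\qquad a_i=c_i^{z_i}a_{i-1}c_i^{-z_i'}.$$

Then $a_k=\Lambda(z)g\Lambda(z')^{-1}$. If some $a_i$ is the identity, so are all later ones.

The increment of coordinate $i$ depends only on $g$ and $z_1,\dots,z_{i-1}$. Two vectors that first differ at coordinate $i$ therefore receive equal increments up to that coordinate. Hence the update preserves lexicographic order.

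For a general group, draw the $c_i$ independently and uniformly from $G\setminus\{1\}$. Let $j_i(a)=1$ if $a=c_i$, and $j_i(a)=0$ otherwise. If $a_{i-1}=c_i$, then $a_i=1$. At any fixed position, $a_{i-1}$ is independent of $c_i$. Therefore

$$\Pr[a_k\ne1]\le(1-1/|G|)^k\le1/B\qquad\text{for }k=\lceil|G|\ln B\rceil.$$

For a solvable group, take a series $G=G_0\rhd\cdots\rhd G_k=1$ with cyclic quotients, and let $c_i$ generate $G_{i-1}/G_i$. For $a\in G_{i-1}$, choose $j_i(a)$ with $a\in c_i^{j_i(a)}G_i$. Then $a_i\in G_i$ for every $i$, so $a_k=1$ always. Here $k$ is constant.

It remains to bound the counters. Restrict to the box $\{0,\dots,|G|B^2\}^k$. The points whose update stays in the box include zero. Send any other point to the image of the largest such point below it. This defines a nondecreasing self-map of the box.

At each non-identity symbol, independently with probability $1/B$, use the constant map to zero instead. The independence of $a_{i-1}$ and $c_i$ holds for the unbounded counters conditional on these resets. At a non-identity symbol with no reset, the bounded and unbounded updates agree unless there have been $B^2$ consecutive preceding non-identity symbols without a reset. Thus

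$$\Pr[\rho_t\ne1]\le1/B+(1-1/B)^{B^2}+1/B\le3/B.$$

Identity symbols leave the state unchanged. The state occupies $O(k\log B)$ bits. ∎

For a solvable group, the box $\{0,\dots,|G|n\}^k$ without resets gives a deterministic, exact scan with $O(\log n)$ bits. Together with Lemma 4, this is the $S_3$ row used in Section 5.

### F.2 Realization by rounded addition

*Proof of Lemma 4.* Put $Z=2^{p+1}$. Floats have spacing one just below $Z$ and spacing two just above it. Encode an index $i$ by $Z+i$ if $i\le0$ and by $Z+2i$ if $i\ge0$. For $|i|\le2^{p-1}$, the four additions act on indices as follows, and no ties occur.

| Addend | New index |
|---|---|
| $+5/4$ | $i+1$ |
| $-5/4$ | $i-1$ |
| $+3/4$ | $i+1$ if $i<0$, otherwise $i$ |
| $-3/4$ | $i-1$ if $i\le0$, otherwise $i$ |

Let $\varphi$ be nondecreasing. Follow the images of $0,\dots,W-1$ and adjust each consecutive gap in turn from one to $\varphi(s+1)-\varphi(s)$.

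- To close a gap, shift its endpoints to $-1,0$ and add $3/4$.
- To widen a gap, shift its endpoints to $0,1$ and add $-3/4$ repeatedly.

Neither step changes any other gap. Finally, shift the image of zero to $\varphi(0)$. All indices have magnitude at most $2W+1$, and $O(W^2)$ additions are used.

For the softmax row, let one initial record encode $S_0$, and let each symbol supply the addends of its transition. Pad with zeros so that every symbol supplies the same number of records and the total $N$ is a power of two. Take $p\ge\max(\log N,\log W+4)$. Give every record score zero and value $N$ times its addend. The denominator is exactly $N$ and each weighted value is exactly its addend. The output sum therefore executes the scan. ∎
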